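# Order-optimal robust nonlinear control of close formation flight with bounded inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Position keeping in the wake of a leader aircraft is studied for the coupled outer and inner loops of a six-degree-of-freedom follower with bounded inputs. The wake may vary with time and with the follower's state. Forces are assumed independent of body rates and surface deflections, and the control effectiveness is known up to a diagonally dominant factor. A sliding mode controller is shown to compete with flights planned with full knowledge of the future. Suppose such a flight starts from the same state, stays inside the envelope, leaves an actuator margin $\delta$, and has a sufficiently small position error $\varepsilon$ and a correspondingly small sideslip error. The controller then keeps the position error below $C\varepsilon/\delta^3$, and no deterministic causal controller improves this order. Along a trimmable reference matched to the initial state, force disturbances with one bounded derivative leave an error $O(M^{-3})$ for a large input bound $M$. This order is also optimal within a compact envelope. With one more bounded derivative of the disturbances and the reference, the error vanishes in finite time.

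## Nomenclature

| Symbol | Meaning |
|---|---|
| $p,\ v$ | Position and air-relative velocity in the inertial frame |
| $a=(T,\mu,\alpha,\beta)$ | Thrust, bank angle, angle of attack, and sideslip angle |
| $\omega=(\dot T,\Omega)$ | Thrust rate and body angular rates |
| $q=(p,v,a),\ x=(q,\omega)$ | Partial and full state |
| $u,\ M$ | Control input and its bound |
| $p_r,\ \beta_r$ | Reference position and sideslip |
| $N,\ K$ | Nominal control effectiveness and mismatch factor |
| $\delta,\ h$ | Margin and defect of a comparison flight |
| $\lambda,\ \nu$ | Outer-loop gain and boundary layer width |
| $(\cdot)^*$ | Value along a comparison flight |

## I. Introduction

An aircraft that flies in the upwash of a leader saves fuel, but the useful region is narrow. Zhang and Liu [1] work with a tolerance of 5% of the wing span. The follower must hold this position in an uncertain wake with limited actuators, so it matters what accuracy those actuators can deliver.

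The main result of [1], its Theorem 1, concerns command filtered backstepping with disturbance observers. It states that the lateral error tends to zero and that the other two errors are ultimately bounded in terms of filter errors. The analysis sets the disturbance derivatives and the wake velocity estimation errors to zero. It also lets the attitude follow its command instantly and imposes no input limit. The inner loop is analyzed separately.

Later results address some of these restrictions. A cooperative design with bounded errors appears in [2], and prescribed-time control is applied to the follower's inner loop in [3]. Sun et al. [4] obtain asymptotic tracking with attitude and engine dynamics when the disturbance derivatives tend to zero. Recent controllers that integrate the sign of the error [5, 6] reject persistent uncertainties, provided these are twice differentiable and enter with the input. Wake velocities and forces do not enter with the input.

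The closest earlier work is homogeneous sliding mode control [7–9], which has been applied to the outer loop of close formation flight [10]. It gives finite-time exact tracking for smooth data. Levant and Livne [9] also derive the accuracy of a fixed multivariable output feedback under noise and disturbances.

This paper determines, up to constants, how the attainable accuracy depends on the actuators. Both loops are analyzed together, under the model conditions of Assumption 1.

1. Theorem 1 compares the closed loop with every sufficiently accurate flight that starts nearby and has actuator margin $\delta$. The loss in accuracy is at most a factor $C\delta^{-3}$. Additive disturbances need only be measurable in time.
2. Theorem 2 removes the constant-disturbance and ideal-inner-loop hypotheses of [1]. For a trimmable reference matched to the initial state and large $M$, the error is $O(M^{-3})$. For constant disturbances and a smooth reference, all three position errors vanish in finite time.
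3. Propositions 1 and 2 show that neither exponent can be improved.

The results are regional. A large initial offset requires a join-up reference that can be trimmed inside the envelope. Surface rate limits are not modeled, and exact tracking uses a switching input.

The components of the design are known. The observer and the use of homogeneity are due to Levant [7, 8], and for fixed $\delta$ and $M$ the powers of $h$ below are the usual ones of that theory. The outer loop uses Korobov's implicit Lyapunov function [11, 12]. Adding two integrators to the thrust is standard [13]. Comparison with a noncausal controller is studied for linear-quadratic problems in [14], and Proposition 1 uses the familiar device of two mirrored scenarios, as in [15]. To the author's knowledge, the comparison theorem, its uniformity in $\delta$ and $M$, and the matching lower bounds are new.

Section II collects three lemmas, and Section III formulates the model and the comparison flights. Section IV gives the controller and its analysis, Section V verifies optimality, and Section VI concludes.

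## II. Preliminaries

The maximum norm and its induced matrix norm are denoted by $|\cdot|$, and $\lceil s\rfloor^c=|s|^c\operatorname{sign}s$. Differential relations hold almost everywhere. Switching equations are read as inclusions with $\operatorname{sign}0=[-1,1]$ [16]. For a vector with blocks $y_i$ of weights $r_i$, put
$$\|y\|=\max_i|y_i|^{1/r_i}.$$
Unless stated otherwise, block $i$ has weight $5-i$. The lemmas are proved in Appendices A–C.

**Lemma 1.** *Let $n\ge0$ be continuous on an interval starting at $0$. Let $H,\mathcal T\ge1$, $0\le R_-\le R_0$, $R_0>0$, and $n(0)\le R_0$. Suppose that, for every $t_0$ and every positive $R\in[R_-,R_0]$, the inequality $n(t_0)\le R$ implies*
$$n\le HR\ \text{ on }[t_0,t_0+\mathcal TR],\qquad n(t_0+\mathcal TR)\le R/2,$$
*wherever $n$ is defined. Then $n(t)\le2H\max\{R_-,\,R_0-t/(2\mathcal T)\}$.*

Levant's differentiator with $m\in\{2,4\}$ states and scalar input $y$ is
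$$\dot{\hat y}_i=\hat y_{i+1}-l_i\lceil\hat y_1-y\rfloor^{(m-i)/m}\quad(i<m),\qquad \dot{\hat y}_m=-l_m\operatorname{sign}(\hat y_1-y).\tag{1}$$
The following published result is used [7, 8, 17]. For every $L_0>0$, there are gains $l_i$ for which
$$\dot e_i=e_{i+1}-l_i\lceil e_1\rfloor^{(m-i)/m}\quad(i<m),\qquad \dot e_m\in-l_m\operatorname{sign}e_1+[-L_0,L_0]\tag{2}$$
is globally uniformly finite-time stable. In particular, solutions starting in a bounded set are uniformly bounded and vanish after a common finite time. One such set of gains is fixed for each $L_0$ and $m$.

**Lemma 2** (cf. [9]). *There is $C_0\ge1$, depending only on $L_0$, with the following property. Let $b>0$, and suppose that on an interval starting at $t_0$,*
$$|\dot y_i-y_{i+1}|\le b^{m-i}\quad(i<m),\qquad|\dot y_m|\le L_0,\qquad|y-y_1|\le b^m.$$
*Then the errors $e_i=\hat y_i-y_i$, with weights $m,\dots,1$, satisfy*
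$$\|e(t)\|\le C_0\max\{\|e(t_0)\|-(t-t_0)/C_0,\ b\}.$$

Next, for $\xi\in\mathbb R^3\setminus\{0\}$, define $U(\xi)>0$ and $\psi(\xi)$ by
$$y^TPy=1,\qquad y=\Big(\frac{\xi_1}{U^4},\frac{\xi_2}{U^3},\frac{\xi_3}{U^2}\Big)^T,\qquad P=\begin{bmatrix}5&4&1\\4&9&3\\1&3&2\end{bmatrix},\qquad\psi=-U\,(y_1+2y_2+2y_3),\tag{3}$$
and put $U(0)=\psi(0)=0$. For $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^4$, define $\varphi(\zeta)\in\mathbb R^4$ by
$$\varphi_j=\psi(\zeta_{1j},\zeta_{2j},\zeta_{3j})\quad(j\le3),\qquad\varphi_4=-\lceil\zeta_{34}\rfloor^{1/2}.$$
Let $\Pi:\mathbb R^4\to\mathbb R^3$ delete the last entry.

**Lemma 3.** *The map $\varphi$ is well defined and continuous, and $\varphi(R^4\zeta_1,R^3\zeta_2,R^2\zeta_3)=R\varphi(\zeta)$ for $R>0$. There is an absolute constant $C_1\ge1$ such that $|\varphi(\zeta)|\le C_1\|\zeta\|$ and such that*
$$|\dot\zeta_1-\zeta_2|\le b^3,\qquad|\dot\zeta_2-\Pi\zeta_3|\le b^2,\qquad|\dot\zeta_3-\varphi(\zeta)|\le b$$
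*imply $\|\zeta(t)\|\le C_1\max\{\|\zeta(t_0)\|-(t-t_0)/C_1,\ b\}$ for $t\ge t_0$.*

## III. Formulation of the dynamics and comparison flights

The reference $(p_r,\beta_r)$ is continuous. In formation, $\beta_r=0$ and $p_r$ is the leader's position plus an offset fixed in the leader's wind frame. A join-up term may be added.

Write $v=V(\cos\gamma\cos\chi,\cos\gamma\sin\chi,-\sin\gamma)$, where $V$, $\gamma$, and $\chi$ are the airspeed, flight path angle, and heading. The input $u\in\mathbb R^4$ consists of $\ddot T$ and the three surface deflections, scaled to a common limit $M\ge1$. When the forces do not depend on $\omega$ or $u$, the two loops of [1] take the form
$$\begin{aligned}\dot p&=v+W(t,p),&\dot v&=F(t,q),\\ \dot a&=G(a)\omega+g(t,q),\qquad&\dot\omega&=f(t,x)+B(t,q)u,\qquad|u|\le M.\end{aligned}\tag{4}$$
Here $W$ is the wake velocity, and $F$ contains gravity, thrust, and the aerodynamic and wake terms. The matrix $G$ describes the attitude kinematics, and $g$ collects the terms in $\dot\gamma$ and $\dot\chi$. The controller does not know $W,F,g,f,$ or $B$. Define
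$$A(t,q)=\frac{\partial(F,\beta)}{\partial a}\in\mathbb R^{4\times4},\qquad K=N^{-1}AGB,$$
where $N(t,q)$ is a known nominal value of $AGB$.

**Assumption 1.** On an envelope $\mathcal E$ of pairs $(t,q)$, the following hold with constants $\kappa,\Lambda\ge1$.

1. The functions in (4) are measurable in $t$. The functions $W,F,g,G,B$ are $\Lambda$-Lipschitz in $q$, and $W,F,g,f|_{\omega=0}$ are bounded by $\Lambda$. Moreover, $|f(t,x)-f(t,\tilde x)|\le\Lambda(1+|\omega|+|\tilde\omega|)|x-\tilde x|$.
2. The matrices $A$ and $N$ are $\Lambda$-Lipschitz in $(t,q)$.
3. The matrices $A,G,B,N$ and their inverses have norm at most $\kappa$.

For the nominal model of [1], with mass $m_f$, lift $\bar L$, and drag $\bar D$, one has $|\det G|=\sec\beta$ and, at $\beta=0$,
$$|\det A|=m_f^{-3}\,|\bar L+T\sin\alpha|\;|T+\bar L_\alpha\cos\alpha+\bar D_\alpha\sin\alpha|.$$
Thus $A$ and $G$ are invertible in ordinary flight below stall with nonzero load factor. Additive disturbances $d_V(t),d_\gamma(t),d_\chi(t)$ do not enter $A$, so they need only be bounded and measurable.

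Fix a radius $r>0$ and an interval $I=[0,t_f)$ with $t_f\le\infty$.

**Definition 1.** A *comparison flight with defect $h\ge0$ and margin $\delta\in(0,1]$* is a locally absolutely continuous $x^*$ on $I$, together with a measurable $u^*$, that has the following properties.

1. The tube $|q-q^*(t)|\le r$ lies in $\mathcal E$, and $|\dot q^*|\le\Lambda$, $|\omega^*|\le\Lambda$, $|u^*|\le M$.
2. The last equation of (4) holds, and
$$\begin{gathered}|p^*-p_r|\le Mh^4,\qquad|\beta^*-\beta_r|\le Mh^2,\\ |\dot p^*-v^*-W^*|\le Mh^3,\qquad|\dot v^*-F^*|\le Mh^2,\qquad|\dot a^*-G^*\omega^*-g^*|\le Mh.\end{gathered}\tag{5}$$
3. For $j=1,\dots,4$,
$$K^*_{jj}-\sum_{i\ne j}|K^*_{ji}|-\frac{|(K^*u^*)_j|}{M}\ge\delta.\tag{6}$$

The flight is *exact* if it solves all of (4).

A comparison flight may depend on the whole future of the wake and the leader. It is used only in the analysis. If $K$ is the identity, (6) simply says $|u^*|\le(1-\delta)M$.

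## IV. Robust nonlinear formation control design

### A. Outer-loop position control

Take $L_0=2\kappa^3+1$. For $j=1,2,3$, feed $(p-p_r)_j/M$ into (1) with $m=4$, and call the states $\hat z_{1j},\dots,\hat z_{4j}$. Feed $(\beta-\beta_r)/M$ into (1) with $m=2$, and call the states $\hat z_{34},\hat z_{44}$. All these states start at zero. They form a vector $\hat z\in\mathbb R^3\times\mathbb R^3\times\mathbb R^4\times\mathbb R^4$.

A prime denotes the first three blocks of such a vector. The outer loop requests the value $\lambda\varphi(\hat z'/\lambda)$ for $\hat z_4$, where $\lambda=\delta/k$ and $k$ is fixed in Theorem 1.

### B. Inner-loop attitude and thrust control

The inner loop enforces this request through
$$s=N(t,q)^{-1}\big[\hat z_4-\lambda\varphi(\hat z'/\lambda)\big],\qquad u_j=-\frac{Ms_j}{\max\{|s_j|,\nu\}}.\tag{7}$$
For $\nu>0$ the input is continuous. For $\nu=0$, (7) means $u_j\in-M\operatorname{sign}s_j$. In both cases $|u|\le M$. No derivative of the reference is used, and the defect $h$ need not be known.

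### C. Analysis of the coupled loops

**Theorem 1.** *Let Assumption 1 hold. There are $k,C\ge1$ depending only on $\kappa$, and $c>0$ depending only on $\kappa,\Lambda,r$, with the following property. Let $x^*$ be any comparison flight with defect $h$ and margin $\delta$. Suppose that $h_0>0$, $\|(x(0)-x^*(0))/M\|\le h_0$, and*
$$\max\{h,\nu,h_0\}\le c\min\{\delta^3,\ \delta M^{-1/2}\}.\tag{8}$$
*Then every maximal closed-loop solution exists on $I$ and stays in the envelope. With $\rho(t)=\max\{h,\ \nu,\ h_0-\delta t/C\}$, it satisfies*
$$\begin{aligned}|p-p_r|&\le CM\rho^4/\delta^3,&|v-v^*|&\le CM\rho^3/\delta^2,\\ |a-a^*|+|\beta-\beta_r|&\le CM\rho^2/\delta,\qquad&|\omega-\omega^*|&\le CM\rho.\end{aligned}\tag{9}$$
*In particular, for $\nu=0$:*

*(a) If $h=0$, then $p=p_r$ and $\beta=\beta_r$ for all $t\ge Ch_0/\delta$.*

*(b) Suppose an exact flight from $x(0)$ has margin $\delta$, position error at most $\varepsilon>0$, and sideslip error at most $\sqrt{M\varepsilon}$. If $h=h_0=(\varepsilon/M)^{1/4}$ satisfies (8), then $|p-p_r|\le C\varepsilon/\delta^3$ on $I$.*

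*Proof.* The proof has five steps. The first derives the error dynamics, the next three verify the hypothesis of Lemma 1, and the last applies it. The symbol $\Gamma$ denotes constants that depend only on $\kappa$ and $\Lambda$.

*Step 1: error dynamics.* Put
$$z_1=\frac{p-p^*}{M},\qquad z_2=\frac{v-v^*}{M},\qquad z_3=\frac{A^*(a-a^*)}{M},\qquad z_4=\frac{A^*G^*(\omega-\omega^*)}{M}.$$
The matrices $A^*$ and $G^*$ are Lipschitz in time. Inside the tube, subtracting the equations of the two flights gives
$$\dot z_1=z_2+d_1,\quad\dot z_2=\Pi z_3+d_2,\quad\dot z_3=z_4+d_3,\quad\dot z_4=N^*K^*\frac{u-u^*}{M}+d_4,\tag{10}$$
where
$$\begin{aligned}|d_1|&\le h^3+\Gamma|z_1|,&|d_2|&\le h^2+\Gamma\big(|z_1|+|z_2|+M|z_3|^2\big),\\ |d_3|&\le\kappa h+\Gamma(1+M|z_4|)|z'|,\qquad&|d_4|&\le\Gamma(1+M|z_4|)|z|+\Gamma M|z'|.\end{aligned}\tag{11}$$
The terms in $h$ come from (5). The bound on $d_1$ uses the Lipschitz property of $W$, and that on $d_2$ uses Taylor's formula for $F$ in $a$. Apart from the defect,
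$$Md_3=\dot A^*(a-a^*)+A^*\big[(G-G^*)\omega+g-g^*\big].$$
Finally,
$$Md_4=\tfrac{d}{dt}(A^*G^*)\,(\omega-\omega^*)+A^*G^*\big[f-f^*+(B-B^*)u\big].$$
None of $W,F,g,f$ has been differentiated in time.

The last row of $A$ is $(0,0,0,1)$, so $z_{34}=(\beta-\beta^*)/M$. By (5), the differentiator inputs differ from $z_1$ by at most $h^4$ and from $z_{34}$ by at most $h^2$.

*Step 2: constants and estimation error.* Set
$$H=6\kappa^2C_1^2,\qquad\sigma=\frac1{14\kappa C_1^2},\qquad\mathcal T=\max\{C_0,\,1+2C_1\}.$$
The map $\varphi$ is homogeneous and uniformly continuous on compact sets. Hence there is $\vartheta\in(0,\sigma/(4\kappa)]$ such that, for all $R>0$,
$$\|\xi\|\le HR,\quad|\xi_i-\tilde\xi_i|\le\vartheta R^{5-i}\ (i\le3)\quad\Longrightarrow\quad|\varphi(\xi)-\varphi(\tilde\xi)|\le\frac{\sigma R}{4\kappa}.\tag{12}$$
Define, in this order,
$$\tau=\frac{\vartheta}{2H^3},\qquad k=\frac{4\kappa C_1H}{\tau},\qquad\eta=\frac{\vartheta}{C_0},\qquad\theta=\frac{\eta}{2C_0},\qquad C_2=\frac{2\kappa^2k}{\theta}.$$
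These constants depend only on $\kappa$, and $\lambda=\delta/k\le1$. Let $\zeta=z/\lambda$, $e=\hat z-z$, and
$$n=\max\Big\{\|\zeta\|,\frac{\|e\|}{\eta\lambda}\Big\},\qquad R_-=\frac{C_2}{\delta}\max\{h,\nu\},\qquad R_0=\frac{C_2}{\delta}\max\{h,\nu,h_0\}.$$
Since $\|e(0)\|=\|z(0)\|\le\kappa^2h_0$, we have $n(0)\le R_0$. By (8), every $R\in(0,R_0]$ satisfies
$$R/\lambda^2\le cC_2k^2,\qquad MR^2\le(cC_2)^2.\tag{13}$$
All smallness requirements below, including $R\le1$, follow from (13) by decreasing $c$. This choice is independent of $M$ and $\delta$.

The initial state lies in the open tube, since $|q(0)-q^*(0)|\le\Gamma MR_0^2\le r/2$. The closed-loop inclusion is locally bounded, measurable in time, and upper semicontinuous in the state, with convex compact values. Local solutions therefore exist [16]. Fix one that is maximal in the open tube.

Let $R\in[R_-,R_0]$ be positive, and suppose $n(t_0)\le R$. Let $J$ be the largest subinterval of $[t_0,t_0+\mathcal TR]$, starting at $t_0$, on which the solution exists and $\|\zeta\|\le HR$. Put $b=\theta\lambda R$, so that $b\ge2\kappa^2\max\{h,\nu\}$. On $J$ we have $|z_i|\le\lambda(HR)^{5-i}$, and (11) gives
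$$\begin{aligned}|d_1|&\le b^3/2+\Gamma\lambda R^4,&|d_2|&\le b^2/2+\Gamma(\lambda R^3+M\lambda^2R^4),\\ |d_3|&\le b/2+\Gamma(\lambda R^2+M\lambda^2R^3),\qquad&|d_4|&\le\Gamma\lambda(R+MR^2).\end{aligned}$$
By (13), for small $c$,
$$|d_i|\le b^{4-i}\quad(i\le3),\qquad|d_4|\le\delta/(4\kappa).\tag{14}$$
In particular, $|\dot z_4|\le2\kappa^3+1=L_0$. Lemma 2 applies to each of the four differentiators and yields
$$\|e\|\le\vartheta\lambda R\ \text{ on }J,\qquad\|e(t_0+\mathcal TR)\|\le\eta\lambda R/2\ \text{ if }t_0+\mathcal TR\in J.\tag{15}$$

*Step 3: inner loop.* Let $N_0=N^*(t_0)$, $y=N_0^{-1}\zeta_4$, and $w=N_0^{-1}\varphi(\zeta')$. On $J$, (15) gives $|\hat z_i/\lambda-\zeta_i|\le\vartheta R^{5-i}$. Also $|N(t,q)^{-1}-N_0^{-1}|\le\Gamma(R+MR^2)$. Using (12) and (13),
$$|s/\lambda-(y-w)|\le\sigma R/2+\Gamma(R+MR^2)R\le\sigma R.$$
Since $\nu/\lambda\le\theta R\le\sigma R$, the inequality $y_j-w_j>2\sigma R$ forces $u_j=-M$.

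By (10) and (14),
$$\Big|\lambda\dot y-K^*\frac{u-u^*}{M}\Big|\le\Gamma R+\frac\delta4\le\frac\delta2.$$
When $u_j=-M$, condition (6) bounds the $j$th entry of $K^*(u-u^*)/M$ above by $-\delta$, whatever the other inputs are. Hence
$$y_j-w_j>2\sigma R\quad\Longrightarrow\quad\dot y_j\le-k/2.\tag{16}$$
The symmetric statement holds with the signs reversed.

For $i\le3$, (14) gives $|d_i|/\lambda\le(\theta R)^{4-i}$, so $|\dot\zeta_i|\le2H^3R^{4-i}$. Over a time $\tau R$, the block $\zeta_i$ thus changes by at most $\vartheta R^{5-i}$. By (12), $w$ changes by at most $\sigma R$.

Fix $t\in J$ and put $t_-=\max\{t_0,t-\tau R\}$. By (16), the function $|y_j(\cdot)-w_j(t)|$ decreases at rate at least $k/2$ on $[t_-,t]$ whenever it exceeds $3\sigma R$. Therefore
$$|y(t)-w(t)|\le\max\big\{3\sigma R,\ |y(t_-)-w(t)|-k(t-t_-)/2\big\}.\tag{17}$$
Since $|y(t_-)-w(t)|\le2\kappa C_1HR=k\tau R/2$, it follows that
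$$|\zeta_4-\varphi(\zeta')|\le3\kappa\sigma R\qquad\text{for }t\in J,\ t\ge t_0+\tau R.\tag{18}$$

*Step 4: outer loop.* For $t\in J$ with $t\le t_0+\tau R$, the bound on $\dot\zeta_i$ gives $\|\zeta'\|\le2R$. Then $|w|\le2\kappa C_1R$ and $|y(t_0)|\le\kappa R$, so (17) gives $|\zeta_4|\le5\kappa^2C_1R$.

For later $t\in J$, (14) and (18) allow Lemma 3 to be applied with perturbation size $4\kappa\sigma R$. Thus
$$\|\zeta'(t)\|\le C_1\max\big\{2R-(t-t_0-\tau R)/C_1,\ 4\kappa\sigma R\big\}\le2C_1R,\tag{19}$$
and (18) gives $|\zeta_4|\le3C_1^2R$.

In both cases $\|\zeta\|\le5HR/6$. By continuity, $J$ contains every time in $[t_0,t_0+\mathcal TR]$ at which the solution exists. At $t_0+\mathcal TR$, (18) and (19) give
$$\|\zeta'\|\le4\kappa C_1\sigma R\le R/2,\qquad|\zeta_4|\le7\kappa C_1^2\sigma R=R/2.$$
Together with (15), this verifies the hypothesis of Lemma 1, with $H'=\max\{H,C_0\}$ in place of $H$.

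*Step 5: conclusion.* Lemma 1 gives
$$n(t)\le\frac{2H'C_2}{\delta}\max\Big\{h,\ \nu,\ h_0-\frac{\delta t}{2\mathcal TC_2}\Big\}.$$
Hence $z$ and $\hat z$ are bounded, and $|q-q^*|\le\Gamma MR_0^2\le r/2$. The solution therefore extends to all of $I$. Finally, $|z_i|\le\delta\,n^{5-i}$ and (5) give (9), with $C$ depending only on $\kappa$. Statements (a) and (b) are special cases. $\square$

Small unmodeled effects are covered by the same proof. Suppose the follower's first three equations contain extra terms bounded by $Mh^3$, $Mh^2$, and $Mh$, such as forces from the control surfaces. Suppose also that the position and sideslip signals fed to the differentiators carry errors bounded by $Mh^4$ and $Mh^2$. Step 1 then holds with $2h$ in place of $h$, and so does the theorem.

The next assumption says that an ideal inner loop could fly the reference with bounded rates, and that the nominal effectiveness is adequate.

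**Assumption 2.** A curve $q^0=(p_r,v^0,a^0)$ with $\beta^0=\beta_r$ and $|\dot q^0|\le\Lambda$ solves the first two equations of (4) on $[0,\infty)$. Its tube of radius $r$ lies in $\mathcal E$. Along it, $K_{jj}-\sum_{i\ne j}|K_{ji}|\ge2\delta$ for all $j$, where $\delta\in(0,1]$.

The rate demanded by this curve is $\omega^0=G^{-1}(\dot a^0-g)$. It is bounded but may be discontinuous, in which case no bounded input produces it.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\omega^*$ be any Lipschitz function with $|\omega^*|,|\dot\omega^*|\le\Lambda$, for example zero, and put $\ell=\operatorname{ess\,sup}|\omega^0-\omega^*|$. Suppose $q(0)=q^0(0)$ and $|\omega(0)-\omega^*(0)|\le\ell_0$, where $\ell_0>0$. There are $C=C(\kappa)$ and $M_0=M_0(\kappa,\Lambda,r,\delta,\ell_0)$ such that, for $M\ge M_0$ and $0\le\nu\le\ell/M$, the closed loop stays in the envelope and*
$$|p(t)-p_r(t)|\le\frac{C}{(\delta M)^3}\max\{\ell,\ \ell_0-\delta Mt/C\}^4\qquad(t\ge0).\tag{20}$$
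*The rate $\omega$ is bounded independently of $M$. If $\omega^0$ is itself Lipschitz, then $\Lambda$ may be enlarged so that $\omega^*=\omega^0$ is admissible. In that case, with $\nu=0$, the position error is zero for $t\ge C\ell_0/(\delta M)$.*

*Proof.* Take $x^*=(q^0,\omega^*)$ and $u^*=(B^*)^{-1}(\dot\omega^*-f^*)$. Then $|u^*|\le\Gamma$, so $|u^*|\le M$ and (6) hold for large $M$. The only nonzero term in (5) is $|G^*(\omega^0-\omega^*)|\le\kappa\ell$. We may therefore take $h=\kappa\ell/M$ and $h_0=\ell_0/M$. Since $\ell\le(2\kappa+1)\Lambda$, condition (8) holds for large $M$. The claims follow from (9) after enlarging $C$. $\square$

To compare with [1], consider its smooth nominal model with additive signals $W(t)$ and $d=(d_V,d_\gamma,d_\chi)$. Then $v^0=\dot p_r-W$, and $a^0$ solves the trim equations $F=\dot v^0$, $\beta=\beta_r$. Suppose a continuous branch of trims exists and has its tube in the envelope. Since $A$ is uniformly invertible, the implicit function theorem gives two cases.

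- If $\ddot p_r,\beta_r,\dot W,d$ are bounded and have bounded first derivatives, then $a^0$ is Lipschitz. Under the dominance condition, the error is $O(M^{-3})$. The hypothesis on $d$ is Assumption 3 of [1]. Its Assumption 4, $\dot d\simeq0$, is not needed.
- If these signals also have bounded second derivatives, then $\omega^0$ is Lipschitz and the error vanishes in finite time. This includes the constant disturbances of Theorem 1 in [1].

The condition $q(0)=q^0(0)$ does not limit the distance from the formation slot. It is met by starting a join-up reference at the follower's position, ground velocity, acceleration, and sideslip, and taking the trim branch through $a(0)$. That reference must satisfy Assumption 2.

## V. Verification of optimality

Two analytical scenarios test the bounds. Both use a *nominal aircraft*, meaning any smooth model (4) that is independent of $t$ and $p$, has $W=0$, and has a straight and level trim with $\omega=0$ and $u=0$ at which $A,G,B$ are invertible. Take $N=AGB$. Assumption 1 then holds near the trim, and $K$ is the identity. The proofs are in Appendices D and E.

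### A. Scenario 1: Small actuator margin

**Proposition 1.** *For each nominal aircraft there is $c_1>0$ with the following property. Fix $M\ge1$ and $\delta\in(0,1/2]$. For every sufficiently small $\varepsilon>0$, there are two references on a common finite interval that both satisfy the hypotheses of Theorem 1(b) from the trim state. Every deterministic causal controller with $|u|\le M$ has peak position error at least $c_1\varepsilon/\delta^3$ on one of them, even if it knows the model and measures the full state.*

The worst-case cost of not knowing the future is therefore a factor of exact order $\delta^{-3}$.

### B. Scenario 2: Time-varying wake force

Let a vertical acceleration $d(t)$ act on a nominal aircraft. Then $F=F_0(v,a)+(0,0,d)^T$ and $g=g_0(v,a)+d\,g_1(v,a)$, with $g_1$ smooth. The reference is the straight and level trim path.

**Proposition 2.** *Let $X$ be a compact set of values of $(v,a,\omega)$ in the domain of the model. There is $c_2>0$ such that, for all $M\ge1$ and $\ell\in(0,1]$, some smooth $d$ with $|d|\le\ell/M$, $|\dot d|\le\ell$, and $d(0)=0$ forces*
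$$\limsup_{t\to\infty}|p(t)-p_r(t)|\ge c_2\,\ell^4/M^3$$
*for every flight with $|u|\le M$ that remains in $X$. The input may depend on the whole future of $d$.*

For such disturbances and large $M$, the implicit function theorem gives Assumption 2 with $\delta=1/2$ and $\omega^0=O(\ell)$. Starting from trim, Theorem 2 with $\omega^*=0$ keeps $(v,a,\omega)$ in a fixed compact set and the error at $O(\ell^4/M^3)$. Both the power of $\ell$ and the power of $M$ in (20) are therefore optimal.

## VI. Conclusions

The ultimate boundedness result of [1] has been strengthened, within a flight envelope, to order-optimal error bounds for the coupled loops with bounded inputs and a time-varying wake. Under Assumption 1, the controller is within a factor $C\delta^{-3}$ of every sufficiently accurate flight from the same state with margin $\delta$. Under Assumption 2, with a matched initial state and large $M$, its error is $O(M^{-3})$. The error vanishes in finite time when the demanded rates are Lipschitz. The constants are conservative, and no numerical or flight validation is claimed.

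## Appendix A: Proof of Lemma 1

Suppose first that $R_->0$. Put $R_j=\max\{R_-,2^{-j}R_0\}$, $t_0=0$, and $t_{j+1}=t_j+\mathcal TR_j$. Then $t_j\to\infty$. By induction, $n(t_j)\le R_j$ and $n\le HR_j$ on $[t_j,t_{j+1}]$.

If $R_j=R_-$, this is the desired bound. Otherwise $t_{j+1}=\mathcal T(2R_0-R_j)$, so $R_0-t/(2\mathcal T)\ge R_j/2$ on that interval, and the bound follows again. If $R_-=0$, apply this result with positive lower limits tending to zero. $\square$

## Appendix B: Proof of Lemma 2

Choose $H,\mathcal T\ge1$ so that all solutions of (2) with $\|e(0)\|\le1$ satisfy $\|e\|\le H-1$ and $e(\mathcal T)=0$. We claim that there is $b_0\in(0,1]$ such that, for $b\le b_0$, all perturbed errors with $\|e(0)\|\le1$ satisfy $\|e\|\le H$ on $[0,\mathcal T]$ and $\|e(\mathcal T)\|\le1/2$. An error defined on a shorter interval is first continued by a solution of (2).

If the claim fails, there are counterexamples with $b\to0$. The right-hand sides grow at most linearly, so these functions are uniformly bounded and uniformly Lipschitz on $[0,\mathcal T]$. A subsequence converges uniformly. Since (2) is upper semicontinuous with convex compact values, a uniform limit of such approximate solutions solves (2) [16, §7]. This contradicts the choice of $H$ and $\mathcal T$.

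The perturbed error equations are invariant under $t\mapsto t/R$, $e_i\mapsto e_i/R^{m+1-i}$, $b\mapsto b/R$. Lemma 1 thus applies with $R_-=b/b_0$ and $R_0=\max\{\|e(t_0)\|,R_-\}$. Take $C_0=\max\{2H/b_0,2\mathcal T\}$, using the larger of the values for $m=2$ and $m=4$. $\square$

## Appendix C: Proof of Lemma 3

Let $D=\operatorname{diag}(4,3,2)$, and let $S$ have rows $(0,1,0)$, $(0,0,1)$, $(-1,-2,-2)$. Direct calculation gives
$$PS+S^TP=-\operatorname{diag}(2,4,2).$$
The leading minors of $P$ are $5,29,28$, and those of $PD+DP$ are $40,1376,5104$. Both matrices are positive definite.

For $\xi\ne0$, the function $U\mapsto y^TPy$ has derivative $-y^T(PD+DP)y/U<0$ and decreases from infinity to zero. Thus (3) defines $U$ uniquely, and $U$ is smooth away from zero. The identity $\|\xi\|=U\|y\|$, with $y$ on a fixed ellipsoid, shows that $U$ is comparable to $\|\xi\|$. The continuity, homogeneity, and growth bound of $\varphi$ follow.

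In a position channel with perturbations $|d_i|\le b^{4-i}$, differentiating $y^TPy=1$ gives
$$(y^TPDy)\,\dot U=y^TPSy+y^TP\big(d_1/U^3,\ d_2/U^2,\ d_3/U\big)^T.$$
By compactness of the ellipsoid, $\dot U\le-c'$ whenever $U>C'b$, for absolute constants $c',C'>0$. In the sideslip channel, $U=|\zeta_{34}|^{1/2}$ satisfies $\dot U\le-\frac12+b/(2U)$, which gives the same conclusion. In every channel, therefore,
$$U(t)\le\max\{U(t_0)-c'(t-t_0),\ C'b\}.$$
The maximum of the four functions $U$ is comparable to $\|\zeta\|$, which proves the lemma. $\square$

## Appendix D: Proof of Proposition 1

Let $(p^0,\beta^0)$ denote the trim flight. Let $\mathbf b^T\ne0$ be the third row of $AGB$ at trim, and put $b_1=\sum_j|\mathbf b_j|$.

Apply (10) and (11) with the trim as $x^*$, $h=0$, and $z(0)=0$. Gronwall's inequality gives $z=O(t)$ as $t\to0$, uniformly over inputs with $|u|\le M$. Repeated integration improves this to $z_i=O(t^{5-i})$ and $d_i=O(t^{5-i})$. Hence, for small $t$,
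$$(p-p^0)_3(t)=\int_0^t\frac{(t-s)^3}{6}\,\mathbf b^Tu(s)\,ds+O(t^5),\tag{21}$$
and likewise $|p-p^0|\le\kappa^3Mt^4$ and $|\beta-\beta^0|\le\kappa^3Mt^2$. The implied constants may depend on $M$.

Define $t_1$ by $\varepsilon=\kappa^6Mt_1^4$, put $t_2=t_1/\delta$, and work on $[0,2t_2)$. Use the constant inputs $u_j^\pm=\pm(1-\delta)M\operatorname{sign}\mathbf b_j$, with $u_j^\pm=0$ if $\mathbf b_j=0$. Let $o^\pm(t)$ be the resulting deviations of $(p,\beta)$ from trim, and define
$$(p_r^\pm,\beta_r^\pm)(t)=(p^0,\beta^0)(t)+o^\pm(t)-o^\pm(\min\{t,t_1\}).$$
The flight with input $u^\pm$ has margin $\delta$. It follows its reference with position error at most $\kappa^3Mt_1^4\le\varepsilon$ and sideslip error at most $\kappa^3Mt_1^2=\sqrt{M\varepsilon}$. With $\Lambda$ fixed larger than the trim speed, the remaining hypotheses of Theorem 1(b) hold for small $\varepsilon$.

The references agree on $[0,t_1]$, so a causal controller applies the same input to both on that interval. By (21), its two altitudes at $t_2$ differ by at most
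$$\tfrac1{12}Mb_1(t_2-t_1)^4+O(t_2^5).$$
The two reference altitudes differ by
$$\tfrac1{12}Mb_1(1-\delta)(t_2^4-t_1^4)+O(t_2^5).$$
Moreover,
$$(1-\delta)(1-\delta^4)-(1-\delta)^4=\delta(1-\delta)^2(3+\delta^2)\ge3\delta/4.$$
One of the two errors is therefore at least $Mb_1\delta t_2^4/32-O(t_2^5)$. For small $\varepsilon$, this is at least $b_1\varepsilon/(64\kappa^6\delta^3)$. $\square$

## Appendix E: Proof of Proposition 2

Let $Y(t)$ be the third entry of $F_0(v,a)$ along a flight in $X$. By (4),
$$\dot Y=\Phi_0(v,a,\omega)+d\,\Phi_1(v,a)$$
with smooth $\Phi_0$ and $\Phi_1$. Whenever $|d|,|\dot d|\le1$, the derivative of $(v,a,\omega)$ is bounded by a constant times $M$. Hence $|\ddot Y|\le\Gamma_0M$, where $\Gamma_0\ge1$ depends only on the model and $X$.

Choose
$$\varpi=\frac{\pi^4\Gamma_0M}{8\ell},\qquad d(t)=\frac{\ell}{\varpi}\sin\varpi t.$$
This disturbance satisfies the stated bounds. The vertical error $e$ obeys $\ddot e=Y+d$, so
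$$e(t)=E(t)-\ell\varpi^{-3}\sin\varpi t,\qquad|E^{(4)}|\le\Gamma_0M.$$

Take the fourth finite difference with step $\pi/\varpi$, starting at any maximum of the sine. The sine term contributes $16\ell\varpi^{-3}$ in absolute value. The term $E$ contributes at most $\Gamma_0M(\pi/\varpi)^4=8\ell\varpi^{-3}$. The absolute values of the difference coefficients sum to $16$. At one of the five sample times, therefore,
$$|e|\ge\frac{\ell}{2\varpi^3}=\frac{256}{\pi^{12}\Gamma_0^3}\,\frac{\ell^4}{M^3}.$$
Such times occur arbitrarily late. $\square$

## References

[1] Zhang, Q., and Liu, H. H. T., "Robust Nonlinear Control of Close Formation Flight," arXiv:1904.07479, 2019.

[2] Zhang, Q., and Liu, H. H. T., "Robust Cooperative Formation Control of Fixed-Wing Unmanned Aerial Vehicles," arXiv:1905.01028, 2019.

[3] Zheng, R., Shi, J., Li, T., and Lyu, Y., "Prescribed-Time Coordinated Control for Fixed-Wing UAV Close Formation," *Acta Aeronautica et Astronautica Sinica*, Vol. 47, No. 9, 2026, 532496.

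[4] Sun, C.-Y., Yuan, H., Fang, X., He, Y., and Sun, X.-M., "Integrated Flight and Propulsion Control for Fixed-Wing UAVs via Thrust and Disturbance Compensation," arXiv:2602.23052, 2026.

[5] Gkesoulis, A. K., Verginis, C. K., Karras, G. C., and Bechlioulis, C. P., "Integrating Prescribed Performance and RISE Control for Asymptotic Tracking of Uncertain High-Order Nonlinear Systems," arXiv:2610.04465, 2026.

[6] Patil, O. S., "Output Feedback RISE Controllers With Exponential Tracking," arXiv:2612.14362, 2026.

[7] Levant, A., "Higher-Order Sliding Modes, Differentiation and Output-Feedback Control," *International Journal of Control*, Vol. 76, 2003, pp. 924–941.

[8] Levant, A., "Homogeneity Approach to High-Order Sliding Mode Design," *Automatica*, Vol. 41, 2005, pp. 823–830.

[9] Levant, A., and Livne, M., "Weighted Homogeneity and Robustness of Sliding Mode Control," *Automatica*, Vol. 72, 2016, pp. 186–193.

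[10] Galzi, D., and Shtessel, Y., "Closed-Coupled Formation Flight Control Using Quasi-Continuous High-Order Sliding-Mode," *American Control Conference*, 2007.

[11] Korobov, V. I., "A General Approach to the Solution of the Bounded Control Synthesis Problem in a Controllability Problem," *Matematicheskii Sbornik*, Vol. 109, 1979, pp. 582–606.

[12] Polyakov, A., Efimov, D., and Perruquetti, W., "Finite-Time and Fixed-Time Stabilization: Implicit Lyapunov Function Approach," *Automatica*, Vol. 51, 2015, pp. 332–340.

[13] Hauser, J., Sastry, S., and Meyer, G., "Nonlinear Control Design for Slightly Non-Minimum Phase Systems: Application to V/STOL Aircraft," *Automatica*, Vol. 28, 1992, pp. 665–679.

[14] Sabag, O., Lale, S., and Hassibi, B., "Optimal Competitive-Ratio Control," arXiv:2206.01782, 2022.

[15] Zapf, M., Andritsch, B., Fridman, L., and Horn, M., "Implicit Discretization of PID-Like Sliding-Mode Control with Third-Order Output Accuracy," arXiv:2611.17863, 2026.

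[16] Filippov, A. F., *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.

[17] Cruz-Zavala, E., and Moreno, J. A., "Levant's Arbitrary-Order Exact Differentiator: A Lyapunov Approach," *IEEE Transactions on Automatic Control*, Vol. 64, 2019, pp. 3034–3039.
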